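# Separating Unsupervised and Semi-Supervised Anomaly Detection: Dimension-Free Minimax Rates with Synthetic Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

Lau et al. (2025) perform anomaly detection (AD) by training a ReLU network on normal data, known anomalies and uniformly drawn synthetic anomalies. Their guarantee needs at least $e^d$ samples in dimension $d$. We determine how far this requirement can be lowered when the smoothness $\alpha$ exceeds one. Under their hypotheses alone, $e^{cd}$ samples are necessary. If the real data have density at most $B$, **the dimension drops out**: we find the minimax excess risk up to powers of $\log\log n$ for $C\log n\le d\le \exp(n^{1/8})$, and hinge-loss ReLU networks attain it. The rate **separates the two settings that their framework unifies**. For large $B$, unsupervised AD reaches any fixed excess risk $\varepsilon$ with $B^{O(1)}$ samples. Semi-supervised AD needs a power of $B$ that grows as $\varepsilon$ falls. For $1<\alpha\le2$ and noise exponent $q$, the required sample size is $B^{\Theta(\varepsilon^{-1/(q+1)})}$, even if the normal distribution is known.

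## 1 Introduction

Semi-supervised AD uses a sample of known anomalies alongside normal data. Lau et al. [1] model it as classification against a mixture of the known anomalies and the uniform distribution on $[0,1]^d$. Unsupervised AD is the special case in which the known anomalies are themselves uniform. For an $\alpha$-Hölder regression function and noise exponent $q$, they bound the excess risk in both settings by $n^{-\alpha(q+1)/(d+\alpha(q+2))}$, up to logarithms.

That bound is for fixed $d$. Its proof needs the network width and the sample size to exceed $e^d$, and the authors note that the prescribed width is infeasible. Their five benchmarks have $d$ between 21 and 1024 and at most about $10^5$ samples, so all of them lie below this threshold. What can be guaranteed when $d$ is much larger than $\log n$?

We show that the answer depends on how concentrated the real data are relative to the synthetic anomalies. Our contributions are as follows.

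- We prove that the exponential dependence on $d$ cannot be removed under the hypotheses of [1] (Theorem 1).
- For densities at most $B$, we prove a lower bound in terms of $\log B$ and $\log n$ that holds for every learner (Theorem 2).
- We match it, up to powers of $\log\log n$, with the estimator of [1] on an architecture that does not use $\alpha$, $q$ or $B$ (Theorem 3).
- We deduce that **when $B$ is a small power of $n$, unsupervised AD is uniformly consistent in high dimension and semi-supervised AD is not** (Corollary 1).

## 2 Related Works

**Synthetic Anomalies.** Steinwart, Hush and Scovel [2] analyze unsupervised AD as classification against a reference measure. Zhou et al. [3] and Lau et al. [1] give guarantees for ReLU networks, using an approximation theorem of Schmidt-Hieber [4]. These results, like the minimax rates of Audibert and Tsybakov [5], treat $d$ as a constant.

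**Smooth Functions in High Dimension.** Logarithmic rates below the exponential threshold are known in $L^2$. Kühn, Mayer and Ullrich [6] obtain them for Sobolev embeddings. Bizeul and Klartag [7] show that Lipschitz regression under a Gaussian or uniform design has squared risk of order $\log d/\log n$ over a range of subexponential $n$. A recent preprint [8] obtains dimension-independent network widths for Lipschitz targets under product distributions. The first-order $L^2$ case of our Lemma 3 is of the same kind, and we do not claim it as new.

Our data do not follow a product law. Transferring an $L^2$ bound to a density bounded by $B$ loses a factor $\sqrt B$, which leads to sample sizes $\exp(B^{\Omega(1)})$. We obtain sample sizes polynomial in $B$, for every $\alpha>1$, together with lower bounds on the exponent.

**Borrowed Techniques.** The upper bound uses the Gaussian rotation argument of Maurey and Pisier [9] and a reduction to few coordinates in the spirit of Friedgut [10]. The lower bound builds cells by rejection sampling, an idea related to the spherical cubes of [11]. It limits their overlaps by the random coding argument for list decoding [12], and concludes by Assouad's method.

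## 3 Formulating Anomaly Detection in High Dimension

### 3.1 Background: The Model and the Minimax Risk

Let $\mu$ be uniform on $[0,1]^d$. We observe three independent i.i.d. samples: $n$ normal points with density $h_1$, $n^-$ known anomalies with density $h_-$, and $n'$ synthetic anomalies from $\mu$. Put $n_{\min}=\min\{n,n^-\}$. We assume $n'\ge n_{\min}$, which holds for the choice $n'=n+n^-$ in [1].

For fixed $s,\tilde s\in(0,1)$, define
$$h_2=\tilde s h_-+1-\tilde s,\qquad p_X=sh_1+(1-s)h_2,\qquad f_P=\frac{sh_1-(1-s)h_2}{p_X}.$$
Let $P_X$ have density $p_X$, and let $f_c=\operatorname{sign}f_P$. The excess misclassification risk of $g$ is
$$\mathcal E(g)=R(g)-R(f_c)=\int |f_P|\,\mathbf 1\{\operatorname{sign}g\ne f_c\}\,dP_X .$$

Write $\alpha=m+\gamma$, with an integer $m\ge1$ and $\gamma\in(0,1]$. As in [1], the Hölder norm sums over partial derivatives:
$$\|f\|_\alpha=\sum_{|\beta|\le m}\big(\|\partial^\beta f\|_\infty+[\partial^\beta f]_\gamma\big),\qquad [g]_\gamma=\sup_{x\ne y}\frac{|g(x)-g(y)|}{|x-y|^\gamma}.$$
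We take $|x-y|$ to be Euclidean. Appendix A discusses the supremum distance.

**Definition 1.** For $B_1,B_-\in[1,\infty]$, let $\mathcal P_d(B_1,B_-)$ be the set of pairs of densities with $h_1\le B_1$, $h_-\le B_-$, $\|f_P\|_\alpha\le r$, and
$$P_X(|f_P|\le t)\le c_0t^q\quad\text{for all }t>0. \tag{3.1}$$
The minimax risk is $\mathfrak M_d(B_1,B_-)=\inf_{\hat g}\sup_{\mathcal P_d(B_1,B_-)}\mathrm E\,\mathcal E(\hat g)$, where the infimum is over all learners.

The hypotheses of [1, Theorem 2] correspond to $B_1=B_-=\infty$. The case $B_-=1$ forces $h_2\equiv1$ and is **unsupervised AD**.

Constants $c,C>0$ may change between occurrences and depend only on $\alpha,q,r,c_0,s,\tilde s$. In particular, **they do not depend on $d$, $B_1$ or $B_-$**. We assume $n_{\min}\ge C$ throughout, and write
$$B=\min\{B_1,B_-\},\qquad \ell=\log n_{\min},\qquad u=\min\{\log(eB),\ell\},$$
$$\Delta(u,\ell)=\Big(\frac u\ell\Big)^m\min\Big\{1,\frac u{\sqrt\ell}\Big\}^\gamma .$$

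### 3.2 Two Obstacles to a Dimension-Free Guarantee

For the lower bounds we assume
$$s=\tfrac12,\qquad 0\le q\le1,\qquad r\ge r_0(\alpha),\qquad c_0\ge c_*(\alpha,q,r,\tilde s), \tag{L}$$
with $r_0$ and $c_*$ sufficiently large. The restriction on $q$ loses nothing. When $s=1/2$ we have $\int f_P\,dP_X=0$, so the Lipschitz function $f_P$ either vanishes identically or changes sign. Since $p_X$ is bounded below, $P_X(|f_P|\le t)$ is then at least of order $t$ as $t\to0$, and the class is empty for $q>1$.

**The first obstacle is concentrated normal data.**

**Theorem 1.** *Assume (L). If $d\ge C\log n$ and $B_1\ge n^C$, then $\mathfrak M_d(B_1,1)\ge1/4$.*

Without a density bound, every learner therefore needs $e^{cd}$ samples. The proof is in Appendix C.

**The second obstacle is the overlap of known anomalies with concentrated normal data.** It persists however large a fixed power of $B$ the sample size is.

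**Theorem 2.** *Assume (L), $d\ge C\ell$ and $B_1\ge2$. Assume also that $B_-\ge2$ or $n\le n^-$. With $\Lambda=\log(e\ell/u)$,*
$$\mathfrak M_d(B_1,B_-)\ \ge\ c\,\big[\Lambda\,\Delta(u/\Lambda,\ell)\big]^{q+1}.$$
*If $n^-<n$, this holds even for learners that are given $h_1$.*

**Proof Sketch of Theorem 2.** We pack cells into $J\asymp\ell$ coordinates. Each cell is so small that it is unlikely to contain a sample, yet the cores of the cells have total volume at least $e^{-O(u)}$. The density bound therefore allows both classes to put constant mass on the cores. The unused volume leaves gaps of $\ell_1$-width of order $u$ between cores, across which $f_P$ can change sign smoothly. Appendix D gives the proof.

## 4 Matching the Lower Bounds with Synthetic Anomalies

### 4.1 Approximation Outside an Exponentially Small Set

The analysis in [1] approximates $f_P$ uniformly on the cube. We instead allow an exceptional set of volume about $e^{-p}$. A density bound $B$ then costs only $\log B$ in $p$.

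**Proposition 1.** *Let $\|f\|_\alpha\le r$, let $K\ge C$ be an integer, and let $(2m+2)\log K\le p\le K$. Put*
$$\delta_p=(p/K)^m\min\big\{1,\ p\sqrt{(\log K)/K}\big\}^\gamma .$$
*There is a function $g_p$ with $\mu(|f-g_p|>C\delta_p)\le3e^{-p}$. Its values are computed in binary by a Boolean circuit with at most $e^{CK}$ gates. The inputs are the bits $\mathbf 1\{x_i>j/K^{m+1}\}$, $1\le j<K^{m+1}$, for at most $K^{2m+2}$ coordinates $i$.*

The proof is in Appendix E.

### 4.2 Neural Network and Theoretical Guarantee

Let $\sigma$ be the ReLU and $\sigma_\tau(y)=\max\{-1,\min\{1,y/\tau\}\}$. Let $\mathcal F(L,w,v,1)$ denote the ReLU networks with $L$ hidden layers of width at most $w$, at most $v$ nonzero hidden parameters, a linear output, and all parameters in $[-1,1]$.

**Definition 2.** Put $N=\lceil n_{\min}^{1/8}\rceil$, $\tau=1/n_{\min}$ and $\mathcal H=\{\sigma_\tau\circ f: f\in\mathcal F(N,N,N^2,1)\}$. Let $f_{\rm ERM}$ minimize over $g\in\mathcal H$ the empirical hinge risk
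$$\frac sn\sum_i(1-g(X_i))_+ +\frac{(1-s)\tilde s}{n^-}\sum_i(1+g(X_i^-))_+ +\frac{(1-s)(1-\tilde s)}{n'}\sum_i(1+g(X_i'))_+ .$$

This is the estimator of [1] with different hyperparameters. We omit the linear span in their definition of the hypothesis space, since their proof also works with $[-1,1]$-valued functions.

**Theorem 3.** *Let $s,\tilde s\in(0,1)$ and $q\ge0$. Suppose $\log d\le N$ and $\max\{B_1,B_-\}\le n_{\min}^c$. With $U=u+\log\ell$, uniformly over $\mathcal P_d(B_1,B_-)$,*
$$\mathrm E\,\mathcal E(f_{\rm ERM})\le C\left[\Big(\frac U\ell\Big)^m\min\Big\{1,\ U\sqrt{\frac{\log\ell}\ell}\Big\}^\gamma\right]^{q+1}.$$

**Proof Sketch of Theorem 3.** We apply Proposition 1 twice. A coarse approximation, with an exceptional set of volume $n_{\min}^{-c}$, settles the points where $|f_P|>1/2$. At the remaining points $h_1$ and $h_2$ are comparable, so the fine approximation only has to cope with the smaller of the two density bounds. Appendix F gives the proof.

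### 4.3 Separating the Two Settings

Substituting into Theorems 2 and 3 gives the following.

**Corollary 1.** *Assume (L), $n=n^-$, $C\log n\le d\le\exp(n^{1/8})$, $2\le B_1\le n^c$ and $1\le B_-\le n^c$.*

1. *$\mathfrak M_d(B_1,B_-)=\Delta(u,\ell)^{q+1}(\log\log n)^{O(1)}$. For fixed density bounds, this is $(\log n)^{-(m+\gamma/2)(q+1)+o(1)}$.*
2. *If $1<\alpha\le2$ and $\log B\ge\sqrt\ell\log\ell$, the bounds match up to constants:*
$$\mathfrak M_d(B_1,B_-)\asymp(\log B/\log n)^{q+1}.$$
3. *Fix $A\ge C$, put $b=n^{1/A}$ and let $n\to\infty$. Then $\mathfrak M_d(b,1)\to0$, whereas for all large $n$,*
$$c\,(A^m\log^{m-1}A)^{-(q+1)}\le\mathfrak M_d(b,b)\le C A^{-m(q+1)}.$$

In part 3, the sample size is $b^A$. For unsupervised AD, one fixed exponent $A$ reaches every accuracy as $b$ grows, and Theorem 1 shows that $A$ cannot be arbitrarily small. For semi-supervised AD, excess risk $\varepsilon$ requires $A\asymp\varepsilon^{-1/(m(q+1))}$. This holds up to constants for $m=1$, and up to a factor $\log(1/\varepsilon)$ otherwise.

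## 5 Conclusion

The exponential sample size in [1] is necessary under its hypotheses, and a density bound replaces it by a polynomial in that bound. The degree of the polynomial is bounded in unsupervised AD and grows with the required accuracy in semi-supervised AD. An analysis at fixed dimension and fixed density bounds hides this difference in its constants.

# Appendix

## A Limitations and Extensions

In general, our bounds differ by powers of $\log\log n$. The lower bounds assume $s=1/2$, and we do not treat $\alpha\le1$. The constants are not optimized, so we make no numerical claim about the benchmarks of [1]. We also make no claim about the cost of training.

The separation compares two different targets, because known anomalies change the Bayes classifier. It does not say that extra data harm the estimation of a fixed target.

If $[\cdot]_\gamma$ is defined with the supremum distance, as in [4], the Hölder ball shrinks and Theorem 3 still holds. In Lemma 1(c), $\theta\sqrt J$ becomes $\theta J$. Theorem 1 is then unchanged, and Theorem 2 holds with $\Delta(u,\ell)=(u/\ell)^\alpha$. The separation between consistency and inconsistency survives, but we do not determine the exact rate under that convention.

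## B Remarks about the Hölder Norm

Let $b(\beta)$ be the number of nonzero entries of a multi-index $\beta$, and put
$$A_\beta(\theta)=\max\{\theta^l: b(\beta)\le l\le|\beta|\}.$$
Then $A_\beta A_{\beta'}\le A_{\beta+\beta'}$. Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,1/4]$, $\chi=1$ on $[3/4,\infty)$, and $\chi'>0$ in between.

**Lemma 1.** *The following hold, with $C$ depending only on $\alpha$ and $C_0$.*

*(a) $\|fg\|_\alpha\le2^m\|f\|_\alpha\|g\|_\alpha$.*

*(b) Let $y(x)=\sum_i y_i(x_i)$ with $|y_i^{(k)}|\le C_0\theta$ for $1\le k\le m+1$. For $\psi\in C^{m+1}$ and $1\le|\beta|\le m+1$,*
$$|\partial^\beta(\psi\circ y)|\le C\sum_{l=b(\beta)}^{|\beta|}\theta^l\,|\psi^{(l)}(y)|.$$

*(c) Let $1\le D\le J\theta$. Let $\phi\in C^{m+1}([0,1]^J)$ satisfy $|\phi|\le1$ and $|\partial^\beta\phi|\le C_0A_\beta(\theta)/D$ for $1\le|\beta|\le m+1$. Then*
$$\|\phi\|_\alpha\le \frac CD(J\theta)^m(1+\theta\sqrt J)^\gamma\le\frac{C}{D\,\Delta(1/\theta,J)}.$$

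*Proof.* Part (a) follows from the Leibniz rule, since $\|\cdot\|_\infty+[\cdot]_\gamma$ is submultiplicative. Part (b) is Faà di Bruno's formula: mixed derivatives of $y$ vanish, so only partitions with at least $b(\beta)$ blocks contribute.

For (c), note that $A_{\beta+e_i}=\theta A_\beta$ if $\beta_i=0$, and $A_{\beta+e_i}=\max\{1,\theta\}A_\beta$ otherwise. So for $|\beta|\le m$, the function $\partial^\beta\phi$ has Lipschitz constant at most $C(1+\theta\sqrt J)A_\beta/D$. The inequality $[g]_\gamma\le(2\|g\|_\infty)^{1-\gamma}\operatorname{Lip}(g)^\gamma$ gives
$$\|\phi\|_\alpha\le C(1+\theta\sqrt J)^\gamma\Big(1+D^{-1}\sum_{1\le|\beta|\le m}A_\beta\Big).$$
At most $CJ^b$ of these multi-indices have $b(\beta)=b$, so the sum is at most $C(J\theta)^m$. Finally, $1\le(J\theta)^m/D$. ∎

## C Proof of Theorem 1

**Construction.** Take $h_-\equiv1$, $M=16n$ and $J=\lceil20\log n\rceil$. All functions below depend only on the first $J$ coordinates. For $z\in[0,1]^J$, put
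$$S_z(x)=\frac1J\sum_{i\le J}\cos2\pi(x_i-z_i),\qquad\psi_z=a\,\chi(10S_z-9),\qquad\varrho_z=\frac{\psi_z}{1-\psi_z}.$$
Hoeffding's inequality gives $\mu(S_z\ge t)\le e^{-Jt^2/2}$. Also $\mu(S_z\ge0.975)\ge15^{-J}$, because $\cos(2\pi/30)>0.975$.

The integral $\int\varrho_z\,d\mu$ does not depend on $z$. It is at most $3e^{-0.4J}<1/M$ at $a=3/4$, and it tends to infinity as $a\to1$. Choose $a\in(3/4,1)$ so that it equals $1/M$. Then $\varrho_z\le a/(1-a)\le15^J\le n^C$.

Draw $z_1,\dots,z_M$ independently and uniformly, and let $h_1=\sum_j\varrho_{z_j}$. Call the draw *good* if the sets $\{S_{z_j}\ge0.9\}$ are disjoint. Since $S_z(x)$ is an inner product of unit vectors in $\mathbb R^{2J}$, two such sets can meet only if $S_{z_j}(z_k)\ge0.6$. The draw is therefore good except with probability $M^2e^{-0.18J}\le1/16$.

**Good draws belong to the class.** For a good draw, $h_1\le n^C$ and $f_P=2\sum_j\psi_{z_j}-1$. Parts (b) and (c) of Lemma 1, with $\theta=1/J$ and $D=1$, give $\|f_P\|_\alpha\le r_0(\alpha)$.

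Suppose $|f_P(x)|\le t\le1/4$. Then $p_X(x)\le4/3$. For some $j$, the value $\chi(10S_{z_j}(x)-9)$ lies in a fixed subinterval of $[3/8,5/6]$ of length at most $4t/3$. Hence $JS_{z_j}(x)$ lies in a fixed subinterval of $[0.9J,J]$ of length at most $CJt$.

On this event, the last $J-3$ cosines sum to at least $0.8J$. The sum of the first three has a bounded density, since its characteristic function is $O(|\xi|^{-3/2})$. Conditioning on the last $J-3$ coordinates gives
$$P_X(|f_P|\le t)\le CMJt\,e^{-0.32J}\le t$$
for large $n$. Thus (3.1) holds for all $q\le1$ and $c_0\ge4$.

**Risk.** With probability at least $1-n/M$, a fresh normal point comes from a mixture component that produced no training point. Averaged over that component's center, the point is uniform and independent of the data. Every learner therefore has $\mathrm E R(\hat g)\ge\frac12(1-n/M)=15/32$.

Accepting exactly the union of the sets $\{S_{z_j}\ge0.9\}$ shows that $R(f_c)\le Me^{-0.4J}\le1/32$. Hence
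$$\mathrm E[\mathcal E(\hat g)\mathbf 1_{\rm good}]\ge\tfrac{15}{32}-\tfrac1{16}-\tfrac1{32}>\tfrac14.\qquad∎$$

## D Proof of Theorem 2

### D.1 A Packing of Smooth Bumps

Let $\eta=\int_{1/2}^{3/2}\sqrt y\,dy<1$. The constants in the next lemma depend only on $\alpha$.

**Lemma 2.** *Let $1\le v\le cJ$. There are $D\asymp\log(eJ/v)$, with $D\geq1$, and finitely many functions $\phi_j:[0,1]^J\to[0,1]$ with disjoint supports such that:*

1. *$\mu(\operatorname{supp}\phi_j)\le\eta^J$ for each $j$;*
2. *the set $G=\bigcup_j\{\phi_j=1\}$ has $\mu(G)\ge e^{-7v}$;*
3. *$\|\sum_j\omega_j\phi_j\|_\alpha\le C/(D\,\Delta(v/D,J))$ for all signs $\omega_j$.*

*Proof.* **Step 1: Random scores.** Put $\Pi=(3/2)^J$ and $M=\lfloor\Pi\rfloor$. For $j\le M$, independently draw $z_j$ uniformly from $\{\pm1\}^J$ and $\xi_j$ uniformly from $(0,\Pi)$. Define
$$\pi_j(x)=\prod_{i\le J}\big(1+z_{ji}(x_i-\tfrac12)\big),\qquad y_j(x)=\frac1v\log\frac{\pi_j(x)}{\xi_j}.$$
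We have $\pi_j\le\Pi$, $\int\pi_j\,d\mu=1$ and $\int\sqrt{\pi_j}\,d\mu=\eta^J$. Moreover, $\mathrm E\,\pi_j(x)=1$ for every $x$. Therefore
$$\mathrm P(y_j(x)\ge t)=e^{-tv}/\Pi\qquad\text{for all }x\text{ and all }t\ge0. \tag{D.1}$$

**Step 2: Few scores are large at any point.** Put $R=\lceil J/v\rceil$ and $T=2R^2$, and divide the cube into $R^J$ equal cubes. Since $|\partial_iy_j|\le2/v$, the score $y_j$ differs by at most 1 from its value at the center of the cube.

By (D.1), the probability that some center has at least $T$ scores above 1 is at most
$$R^Je^{-vT}\le R^Je^{-2JR}\le e^{-J}.$$
Outside this event, **at every $x$ at most $T$ scores exceed 2**.

**Step 3: The bumps.** Put $D=\lceil\log T\rceil+m+2$, and define
$$\Sigma_j=\sum_{k\ne j}(y_k-2)_+^D,\qquad\phi_j=\chi(y_j-3)\,\big(1-\chi(\Sigma_j^{1/D})\big).$$
These functions are $C^{m+1}$. On the support of $\phi_j$ we have $y_j\ge3.25$ and $y_k\le2.75$ for $k\ne j$, so the supports are disjoint. Also, $\phi_j=1$ wherever $y_j\ge4$ and all other scores are at most 2.

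Retain only those $\phi_j$ with $\xi_j\ge\eta^{-J}$, leaving the sums $\Sigma_j$ unchanged. The support of $\phi_j$ lies in $\{\pi_j\ge\xi_j\}$, so Markov's inequality gives property 1.

**Step 4: Volume of the cores.** Let $x\sim\mu$ be independent of the scores. If $c$ is small enough, then
$$\mathrm P\big(y_j(x)\ge4,\ \xi_j<\eta^{-J}\big)\le\frac{\mathrm E\min\{\pi_j(x),\eta^{-J}\}}\Pi\le\frac{\eta^{J/2}}\Pi\le\frac{e^{-4v}}{2\Pi},$$
where we used $\min\{a,b\}\le\sqrt{ab}$. By (D.1), the index $j$ is retained and satisfies $y_j(x)\ge4$ with probability at least $e^{-4v}/(2\Pi)$.

Given $x$, $z_j$ and $\xi_j$, all other scores are at most 2 with probability at least $1-e^{-2v}\ge1/2$. Summing these disjoint events over $j$ gives $\mathrm E\,\mu(G)\ge e^{-4v}/8$. Some realization therefore satisfies the conclusion of Step 2 and has
$$\mu(G)\ge e^{-4v}/8-e^{-J}\ge e^{-7v}.$$
Fix this realization.

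**Step 5: Derivatives.** Put $\theta=D/v$ and let $1\le|\beta|\le m+1$. The derivatives of $\chi(\Sigma_j^{1/D})$ vanish unless $\Sigma_j^{1/D}\in[1/4,3/4]$. In that region, Step 2 and Hölder's inequality give, for $l\le m+1$,
$$\sum_{k\ne j}(y_k-2)_+^{D-l}\le T^{l/D}\,\Sigma_j^{1-l/D}\le(4e)^l\,\Sigma_j .$$
Each $y_k$ is a sum of univariate functions whose derivatives of orders 1 to $m+1$ are $O(1/v)$. Lemma 1(b) thus gives $|\partial^\beta\Sigma_j|\le CA_\beta(\theta)\Sigma_j$.

For $1\le l\le m+1$ and $0<t\le1$, the $l$-th derivative of $t\mapsto\chi(t^{1/D})$ is at most $Ct^{-l}/D$ in absolute value. The chain rule and $A_\beta A_{\beta'}\le A_{\beta+\beta'}$ yield
$$|\partial^\beta\chi(\Sigma_j^{1/D})|\le CA_\beta(\theta)/D.$$
Lemma 1(b) also gives $|\partial^\beta\chi(y_j-3)|\le CA_\beta(1/v)\le CA_\beta(\theta)/D$. By the Leibniz rule the same bound holds for $\phi_j$, and by disjointness it holds for $\sum_j\omega_j\phi_j$. Lemma 1(c) gives property 3. ∎

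### D.2 The Hard Distributions

Put $v=\max\{1,\frac17\log(\min\{B,n_{\min}\}/2)\}$, so that $v\asymp u$ and $v\le\ell$. Take $J=\lceil C\ell\rceil$ large enough that Lemma 2 applies and
$$n_{\min}\,e^{7v}\eta^J\le1/2. \tag{D.2}$$
Put $\epsilon=D\,\Delta(v/D,J)$. Then $\epsilon\le1$ and $\epsilon\asymp\Lambda\,\Delta(u/\Lambda,\ell)$.

**Base density.** If $B<2e^7$, then $v=1$, and we take $h_0\equiv1$. Otherwise $2e^{7v}\le B$, and we take
$$h_0=1-\frac{\tilde s}2+\frac{\tilde s}2\,\frac{\mathbf 1_G}{\mu(G)}.$$
In both cases $1-\tilde s/2\le h_0\le e^{7v}$ and $\int_Gh_0\,d\mu\ge c$.

**Perturbation.** Let $k=m+2$. We use $k+2$ further coordinates $x_a,x_b,x'_1,\dots,x'_k$. Under $h_0\,d\mu$ they are independent, uniform, and independent of the first $J$. Define
$$w=\begin{cases}0,&q=0,\\ \frac1k\sum_{i\le k}(x_i')^{k/q},&0<q<1,\\ 1,&q=1.\end{cases}$$
For $0<q<1$ and $0<y\le1$, we have $y^q\le\mu(w\le y)\le(ky)^q$. For a sign vector $\omega$, put
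$$\psi_\omega=\lambda\Big[(x_a-\tfrac12)\,w+\epsilon\,(x_b-\tfrac12)\sum_j\omega_j\phi_j\Big].$$
By Lemmas 1(a) and 2, some constant $\lambda=\lambda(\alpha,q,r,\tilde s)>0$ ensures $\|\psi_\omega\|_\alpha\le\min\{r,2^{-m},\tilde s/2\}$. Also $\int h_0\psi_\omega\,d\mu=0$. Set
$$(h_1,h_2)=\begin{cases}(h_0,\ h_0(1+\psi_\omega)),&n^-<n,\\ (h_0(1+\psi_\omega),\ h_0),&n\le n^-,\end{cases}\qquad h_-=1+\frac{h_2-1}{\tilde s}.$$

**Density bounds.** Since $h_2\ge(1-\tilde s/2)^2\ge1-\tilde s$, the function $h_-$ is a density. If $B<2e^7$, then $h_1,h_-\le3/2$, and $h_-\equiv1$ when $n\le n^-$. Otherwise $h_1\le\frac32h_0$ and $h_-\le\frac12+\frac1{2\mu(G)}+\frac{h_0}2$, and both are at most $2e^{7v}\le B$.

**Smoothness.** We have $f_P=\pm\psi_\omega/(2+\psi_\omega)$. Expanding in a geometric series and applying Lemma 1(a) gives $\|f_P\|_\alpha\le\|\psi_\omega\|_\alpha\le r$.

**Noise condition.** We have $p_X\le2h_0$ and $|f_P|\ge|\psi_\omega|/3$. For $q>0$, integrating first over $x_a$ gives
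$$P_X(|f_P|\le t)\le2\,\mathrm E_\mu\min\{1,\,6t/(\lambda w)\}.$$
This is at most $12t/\lambda$ for $q=1$, and at most $2(6kt/\lambda)^q/(1-q)$ for $0<q<1$. The case $q=0$ is trivial. So (3.1) holds for $c_0\ge c_*$.

### D.3 Bounding the Risk

Let
$$E_j=\{\phi_j=1,\ x_b\ge3/4,\ |x_a-\tfrac12|\,w\le\epsilon/8\}.$$
On $E_j$ we have $\omega_j\psi_\omega\ge\lambda\epsilon/8$, so $\omega_j$ determines the Bayes label there. By independence,
$$\sum_j\int_{E_j}h_0\,d\mu\ge\tfrac14(\epsilon/4)^q\int_Gh_0\,d\mu\ge c\epsilon^q.$$

Flipping $\omega_j$ changes the law of only one sample, which has size $n_{\min}$. The density of that sample changes by at most $e^{7v}$, and only on $\operatorname{supp}\phi_j$. By (D.2), the two laws of the data are within total variation distance $1/2$. For uniformly random $\omega$, every learner therefore mislabels each $x\in E_j$ with probability at least $1/4$.

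Since $|f_P|\,p_X=h_0|\psi_\omega|/2$, the average excess risk is at least $c\epsilon^{q+1}$. When $n^-<n$, the density $h_1=h_0$ does not depend on $\omega$, so revealing it does not help. ∎

## E Proof of Proposition 1

### E.1 Sparse Approximation in Gaussian Space

In this subsection, $L^\nu$ norms refer to the standard Gaussian measure, and $H_\kappa$ are the orthonormal Hermite polynomials. Define
$$\mathcal N_0(F)=\|F\|_\infty+[F]_\gamma,\qquad\mathcal N_j(F)=\|F\|_\infty+\sum_i\mathcal N_{j-1}(\partial_iF).$$
Then $\mathcal N_m(F)\le m!\,\|F\|_\alpha$.

**Lemma 3.** *Let $K\ge4$, $2\le p\le K$, and let $k\ge1$ and $j\ge0$ be integers. Every $C^j$ function $F$ of at most $J$ variables with $\mathcal N_j(F)<\infty$ can be written as $F=g+a+b$, where $g$ is a linear combination of at most $(J+1)^j(e^{2K}+(J+1)^k)$ Hermite polynomials, and*
$$\|a\|_p\le4\Big(\frac{\sqrt2\,p}K\Big)^j\min\Big\{1,\frac p{\sqrt k}\Big\}^\gamma\mathcal N_j(F),\qquad\|b\|_2\le e^{-p}\,\mathcal N_j(F).$$

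*Proof.* **Step 1: A rotation identity.** Fix rates $\lambda_i>0$, and let $z,\xi$ be independent standard Gaussian vectors. Put
$$Z_{t,i}=e^{-t\lambda_i}z_i+\sqrt{1-e^{-2t\lambda_i}}\,\xi_i,\qquad W_{t,i}=\sqrt{1-e^{-2t\lambda_i}}\,z_i-e^{-t\lambda_i}\xi_i .$$
For each $t$, the vectors $Z_t$ and $W_t$ are independent and standard Gaussian. The operator $P_tF(z)=\mathrm E_\xi F(Z_t)$ multiplies $H_\kappa$ by $e^{-t\langle\lambda,\kappa\rangle}$. Consequently,
$$\text{the terms of }P_pF\text{ with }\langle\lambda,\kappa\rangle>1\text{ have total }L^2\text{ norm at most }e^{-p}\|F\|_\infty. \tag{E.1}$$

Differentiation gives $\frac d{dt}Z_{t,i}=-c_i(t)W_{t,i}$, where $c_i(t)^2=\lambda_i^2/(e^{2t\lambda_i}-1)\le\lambda_i/(2t)$. For a vector field $V$, define
$$\mathcal SV(z)=\int_0^p\mathrm E_\xi\sum_ic_i(t)\,W_{t,i}\,V_i(Z_t)\,dt .$$
Then $F-P_pF=\mathcal S\nabla F$ for every $C^1$ function with bounded gradient.

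Given $Z_t$, the inner sum is a centered Gaussian with variance at most $\sum_i\lambda_iV_i(Z_t)^2/(2t)$. Jensen's and Minkowski's inequalities give, for $\nu\ge2$,
$$\|\mathcal SV\|_\nu\le\sqrt{2\nu p}\,\Big\|\Big(\sum_i\lambda_iV_i^2\Big)^{1/2}\Big\|_\nu\le\sqrt{2\nu p}\,\Big(\sum_i\lambda_i\|V_i\|_\nu^2\Big)^{1/2}. \tag{E.2}$$

Finally, $\mathcal S(H_\kappa e_i)$ is a multiple of $H_{\kappa+e_i}$. Indeed, $W_{t,i}H_{\kappa_i}(Z_{t,i})$ lies in the Wiener chaos of order $\kappa_i+1$ of $(z_i,\xi_i)$, and conditioning on $z_i$ preserves that order. The other coordinates contribute multiples of $H_{\kappa_l}(z_l)$.

**Step 2: The case $j=0$.** If $p\ge\sqrt k$, take $a=F$ and $g=b=0$. Otherwise put $\delta=p/\sqrt k$ and $\lambda_i=1/k$. The function
$$F_\delta(z)=\inf_y\{F(y)+[F]_\gamma\,\delta^{\gamma-1}|z-y|\}$$
is $[F]_\gamma\delta^{\gamma-1}$-Lipschitz, and $\|F-F_\delta\|_\infty\le[F]_\gamma\delta^\gamma$. Applying the first inequality of (E.2) to mollifications of $F_\delta$ gives $\|F_\delta-P_pF_\delta\|_p\le\sqrt2\,[F]_\gamma\delta^\gamma$.

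So $a=F-P_pF$ satisfies $\|a\|_p\le4[F]_\gamma\delta^\gamma$. Split $P_pF=g+b$ according to (E.1). At most $(J+1)^k$ indices satisfy $|\kappa|\le k$.

**Step 3: Induction.** Let $j\ge1$. We may assume that $F$ is not constant, and we delete the variables on which it does not depend. Put
$$S=\sum_i\mathcal N_{j-1}(\partial_iF),\qquad w_i=\frac{\mathcal N_{j-1}(\partial_iF)}S,\qquad\lambda_i=\frac1{K^2w_i}.$$
Since $(1-e^{-y})^{-1}\le1+1/y$ and $\sum_iw_i=1$,
$$\#\{\kappa:\langle\lambda,\kappa\rangle\le1\}\le e^K\prod_i(1-e^{-K\lambda_i})^{-1}\le e^K\prod_i(1+Kw_i)\le e^{2K}.$$
By (E.1), $P_pF=g_*+b_*$, where $g_*$ has at most $e^{2K}$ terms and $\|b_*\|_2\le e^{-p}\|F\|_\infty$.

Write $\partial_iF=g_i+a_i+b_i$ by the induction hypothesis, and set
$$g=g_*+\mathcal S(g_i)_i,\qquad a=\mathcal S(a_i)_i,\qquad b=b_*+\mathcal S(b_i)_i .$$
By Step 1, $F=g+a+b$. Each term of each $g_i$ contributes at most one term to $g$, which gives the claimed count.

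Our choice of rates gives $\sum_i\lambda_i\,\mathcal N_{j-1}(\partial_iF)^2=S^2/K^2$. Hence (E.2) with $\nu=p$ multiplies the coefficient in the bound on $a$ by $\sqrt2\,p/K$. With $\nu=2$, it gives
$$\|b\|_2\le e^{-p}\big(\|F\|_\infty+2\sqrt p\,S/K\big)\le e^{-p}\,\mathcal N_j(F).\qquad∎$$

### E.2 From Gaussian Space to Circuits

Note that $\delta_p\ge pK^{-m-1}$.

**Few coordinates.** Let $I$ consist of the $J=\min\{d,K^{2m+2}\}$ coordinates with the largest $\|\partial_if\|_\infty$. These norms sum to at most $r$, so
$$\sum_{i\notin I}\|\partial_if\|_\infty^2\le r^2K^{-2m-2}.$$
Put $f_I=\mathrm E_\mu[f\mid x_I]$. Then $\|f_I\|_\alpha\le r$. McDiarmid's inequality, applied conditionally on $x_I$, gives
$$\mu\big(|f-f_I|>r\sqrt p\,K^{-m-1}\big)\le2e^{-2p}\le e^{-p}.$$

**Change of variables.** Substitute $x_i=\Phi(z_i)$, where $\Phi$ is the Gaussian distribution function, and call the resulting function $F$. Each $\partial^\beta F$ is a sum of terms $c_{\beta\beta'}\cdot(\partial^{\beta'}f_I)\circ\Phi$, over $\beta'\le\beta$ with the same support as $\beta$. The coefficients $c_{\beta\beta'}$ are bounded and Lipschitz, with constants depending only on $m$. Each $\beta'$ occurs for boundedly many $\beta$ with $|\beta|\le m$. Hence $\|F\|_\alpha\le C$.

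Apply Lemma 3 with $j=m$ and $k=\lceil K/\log K\rceil$. Returning to the cube, we obtain $f_I=g+a+b$, where $g$ has at most $e^{CK}$ terms, $\|a\|_{L^p(\mu)}\le C\delta_p$ and $\|b\|_{L^2(\mu)}\le Ce^{-p}$.

**Discretization.** Put $R=K^{m+1}$, and let a bar denote averaging over grid cells of side $1/R$. Then $\|f_I-\bar f_I\|_\infty\le r/R$, and averaging contracts every $L^\nu$ norm. By Markov's inequality, outside a set of measure $2e^{-p}$ we have
$$|\bar a|\le C\delta_p,\qquad|\bar b|\le Ce^{-p/2}\le CK^{-m-1}.$$
Therefore $\mu(|f-\bar g|>C\delta_p)\le3e^{-p}$.

Each term of $\bar g$ is a coefficient of size at most $\|g\|_2\le C$, multiplied by $J$ univariate step functions. These step functions have $L^2$ norm at most 1, so they are bounded by $\sqrt R$. Rounding all coefficients and step values to $K^C$ binary places changes $\bar g$ by at most $K^{-m-1}$. Call the result $g_p$.

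Each factor of $g_p$ is a table lookup from the input bits. Exact binary multiplication and addition take $K^C$ gates per term, so $e^{CK}$ gates suffice. ∎

## F Proof of Theorem 3

### F.1 Bounding the Approximation Error

Take $K=\lfloor c_1\ell\rfloor$ and $p_0=c_2K$, with small constants $c_1,c_2$. Choose $c_2$ so that the error $C\delta_{p_0}$ in Proposition 1 is at most $1/4$. Take the exponent $c$ in the theorem so small that $\bar B=\max\{B_1,B_-\}\le e^{p_0/2}$. Put
$$p=\log B+(2m+2)(q+1)\log K.$$
For large $n_{\min}$, both $p$ and $p_0$ are admissible in Proposition 1, and $p\asymp U$. It suffices to bound the expected excess risk by $C\delta_p^{q+1}$. Since $\delta_p\ge K^{-m-1}$, any fixed negative power of $n_{\min}$ is negligible.

Apply Proposition 1 to $f_P$ with both parameters, and define
$$g^\circ=\begin{cases}\operatorname{sign}g_{p_0},&|g_{p_0}|>1/4,\\ \operatorname{sign}g_p,&\text{otherwise.}\end{cases}$$
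If $g^\circ(x)\ne f_c(x)$, then one of three cases holds.

1. $|f_P-g_{p_0}|>1/4$. Since $p_X\le\bar B$, this set has $P_X$-measure at most $3e^{-p_0/2}$.
2. $|f_P|\le1/2$ and $|f_P-g_p|>C\delta_p$. On this set,
$$p_X=\frac{2sh_1}{1+f_P}=\frac{2(1-s)h_2}{1-f_P}\le4B.$$
Its $P_X$-measure is therefore at most $12Be^{-p}\le12\,\delta_p^{q+1}$.
3. $|f_P|\le C\delta_p$. By (3.1), this set contributes at most $C\delta_p^{q+1}$ to the excess risk.

Hence $\mathcal E(g^\circ)\le C\delta_p^{q+1}$.

For small $c_1$, the classifier $g^\circ$ is computed by a circuit of AND and NOT gates, with at most $\sqrt N$ gates and inputs in total. We simulate it by a network that represents bits by $0$ and $\tau$. With $R=K^{m+1}$, the first two layers compute
$$\sigma\big(\sigma(x_i-j/R)-\sigma(x_i-j/R-\tau)\big).$$
These values represent the input bits outside a set of $P_X$-measure at most $\bar BK^{3m+3}\tau\le n_{\min}^{-1/4}$.

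NOT is implemented by $\sigma(\tau-y)$, and AND by $\sigma(y+y'-\tau)$. We evaluate one gate per layer, copy all earlier values, and pad to $N$ layers. Each layer has $O(\sqrt N)$ units and nonzero parameters, and all parameters lie in $[-1,1]$. The output bit minus its negation equals $\tau g^\circ$. Thus some $g^*\in\mathcal H$ agrees with $g^\circ$ outside the exceptional set.

For $|g|\le1$, the excess hinge risk is
$$\mathcal E_{\rm h}(g)=\int|g-f_c|\,|f_P|\,dP_X\ \ge\ \mathcal E(g).$$
It follows that $\mathcal E_{\rm h}(g^*)\le2\,\mathcal E(g^\circ)+2n_{\min}^{-1/4}\le C\delta_p^{q+1}$.

### F.2 Bounding the Estimation Error

Put $\Gamma=d+N+1$. By induction on $l$, the activations in layer $l$ are at most $\Gamma^l$. The same induction shows that changing each parameter by at most $\zeta$, within $[-1,1]$, changes these activations by at most $l\zeta\Gamma^l$. The output changes by at most $(N+1)\zeta\Gamma^{N+1}$.

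A network has at most $N^2+N$ nonzero parameters, among at most $(N+1)N\Gamma$ positions. Round them toward zero to multiples of $\zeta=\tau/(n_{\min}(N+1)\Gamma^{N+1})$. This gives a $1/n_{\min}$-net of $\mathcal H$ in the supremum norm, whose log-cardinality is at most
$$CN^2(N\log\Gamma+\ell)\le CN^4\le C\sqrt{n_{\min}}.$$

For fixed $g$, the empirical hinge risk is an unbiased estimate of the hinge risk. It is a sum of independent terms whose squared ranges total at most $4/n_{\min}$. Hoeffding's inequality and a union bound over the net show that the expected uniform deviation over $\mathcal H$ is at most $Cn_{\min}^{-1/4}$.

### F.3 Combining the Bounds

Since $f_{\rm ERM}$ minimizes the empirical hinge risk,
$$\mathrm E\,\mathcal E(f_{\rm ERM})\le\mathrm E\,\mathcal E_{\rm h}(f_{\rm ERM})\le\mathcal E_{\rm h}(g^*)+Cn_{\min}^{-1/4}\le C\delta_p^{q+1}.$$
Substituting $K\asymp\ell$ and $p\asymp U$ proves the theorem. ∎
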